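\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\nr}{n_{\mathrm r}}
\newcommand{\nt}{n_{\mathrm t}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\Cc}{C_{\mathrm{coh}}}
\newcommand{\Dc}{D_{\mathrm{coh}}}
\newcommand{\cell}{\mathcal C}

\title{SNR Saturation in 1-Bit MIMO Fading Channels\\
with a Fixed Number $\nt\ge3$ of Transmit Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much signal-to-noise ratio (SNR) a receiver with 1-bit outputs can
use when it does not know the channel. We consider real Rayleigh block fading
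under a peak power constraint, with a fixed number $\nt\ge3$ of transmit
antennas, $\nr$ receive antennas and coherence time $T\ge5\nt^3$. For all $\nr$,
all such $T$ and all $\snr\ge1$, we determine the non-coherent capacity per
channel use up to a gap that depends only on $\nt$. The SNR enters through the
single term $\frac{\nt-2}{4}\ln\min\{\snr,T^2,\nr^2\}$, so its benefit stops at
the square of the coherence time, however large the receive array. Beyond that
point, power is harmful. If $\nr/T$ is large and $\snr\ge T^2$, every input
within a bounded gap of capacity sends most of its symbols with power of order
$T^2$, even with no power limit. In the same regime, removing the receiver noise
lowers the capacity by an amount that grows without bound with $\nr/T$.
\end{abstract}

\section{Introduction}

A receiver that keeps only the sign of each sample is cheap enough to be built
with very many antennas. The signs, however, must serve to learn the channel as
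well as to carry the data. Without quantization, more transmit power improves
both tasks indefinitely. With signs alone, a block of finite length reveals only
finitely many bits about the channel, whatever the power. This suggests a
question: at which SNR does a non-coherent 1-bit multiple-input multiple-output
(MIMO) channel stop improving, and what should the transmitter do with any power
left over?

For unquantized block fading, the lack of channel state information (CSI) costs
only a fraction $\nt/T$ of the high-SNR pre-log when $\nr\ge\nt$ and
$T\ge2\nt$~\cite{MH,ZT}. With 1-bit outputs, there are low-SNR
expansions~\cite{MNS}, rates achievable with training~\cite{Jacobsson,Gao}, and
infinite-SNR bounds for a channel known at both ends~\cite{MoHeath}. The closest
work is that of Yang and Combes~\cite{YC}, who use the Bayesian asymptotics
of~\cite{CB} to let $\nr\to\infty$ with all other parameters fixed; see
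also~\cite{YC2}. Their coherent result implies the following.

\setcounter{proposition}{-1}
\begin{proposition}[Yang and Combes~\cite{YC}]\label{prop:YC}
Fix $\nt\ge3$ and $1\le\snr<\infty$. With CSI at the receiver, the capacity
$\Cc$ satisfies
\[
\lim_{\nr\to\infty}\Big(\Cc-\frac{\nt}{2}\ln\nr\Big)=\frac{\nt-2}{4}\ln\snr+O(1),
\]
where $O(1)$ is bounded uniformly in $\snr$.
\end{proposition}

Their non-coherent results assume $\nt\ge T$. In that case they show that sending
every symbol at peak power is optimal. Their converse reveals the channel to the
receiver and therefore grows without bound with $\snr$. They leave the case
$\nt<T$ open.

We study long blocks with few transmit antennas. Our results hold for $\nt\ge3$,
$T\ge5\nt^3$, $\nr\ge1$ and $1\le\snr\le\infty$.

First, we prove that the non-coherent capacity is
\begin{equation}\label{eq:intro}
C=\frac{\nt}{2}\Big(1-\frac{\nt-1}{2T}\Big)\ln\nr
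+\frac{\nt-2}{4}\ln\min\{\snr,\,T^2,\,\nr^2\}+O(1),
\end{equation}
where $O(1)$ is bounded by a function of $\nt$ alone. No limit is taken. The
coherent capacity obeys the same formula with $T=\infty$. Intuitively, $T$ signs
locate the direction of a channel vector to within about $1/T$. This uncertainty
dominates the noise once $\snr^{-1/2}<1/T$.

Next, we show that for $\nr\gg T$ and $\snr\ge T^2$, power of order $T^2$ is
necessary as well as sufficient. Intuitively, the amplitude of a symbol is
visible only through the sign flips caused by the noise, and too much power hides
it. As a consequence, the noiseless channel has smaller capacity than the noisy
one in this regime.

Several ingredients have precedents. The $1/T$ accuracy of sign measurements is
familiar from 1-bit compressed sensing~\cite{Jacques}. The coherent threshold
$\snr\asymp\nr^2$ has an estimation counterpart in binary
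regression~\cite{HM,KvdG}. That noise can help an array of threshold devices was
observed in~\cite{Stocks}. Reusing decoded symbols as pilots is
standard~\cite{LC}. To our knowledge, the capacity formula~\eqref{eq:intro}, a
converse that saturates at $T^2$, and the optimal power level are new.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:coh} treats the
coherent case. Section~\ref{sec:nc} proves the two non-coherent bounds, and
Section~\ref{sec:high} applies them at high SNR. Section~\ref{sec:disc} discusses
the results. The longer proofs are in the appendix.

\subsubsection*{Notations}
We abbreviate $M:=\nt$ and $n:=\nr$. Rates are in nats. The constants in
$O(\cdot)$, $\lesssim$ and $\asymp$, and the constants $c,c_1>0$, depend only on
$M$. The standard Gaussian density and distribution function are $\phi$ and
$\Phi$. The function $\psi:=-\ln\Phi$ satisfies $0<\psi''<1$ and
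$\psi(t),\psi''(t)\lesssim e^{-t}$. The unit sphere of $\mathbb R^M$ is
$\mathcal S$, and $du$ is its uniform probability measure. We write $D$ for the
Kullback--Leibler divergence and $\Hel^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2$. The
total variation distance is at most $\Hel$.

\section{Problem formulation}\label{sec:model}

\subsection{Channel model}

We use the model of~\cite{YC}. In each block the receiver observes
\[
Y=\sign(HX+Z)\in\{\pm1\}^{n\times T}.
\]
Here $H\in\mathbb R^{n\times M}$ and $Z\in\mathbb R^{n\times T}$ have independent
$\mathcal N(0,1)$ entries and are drawn afresh in each block. The input
$X=[x_1\cdots x_T]$ satisfies $\|x_i\|^2\le\snr$, and $\snr=\infty$ means no
constraint. Throughout,
\begin{equation}\label{eq:range}
M\ge3,\qquad T\ge5M^3,\qquad 1\le\snr\le\infty.
\end{equation}
All capacities lie in $[0,n\ln2]$, so our results are trivial for $n\le3$. The
proofs assume $n\ge4$.

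Write a column as $x=(1/s-1)u$, with $u\in\mathcal S$ and $s=1/(1+\|x\|)$. The
output of an antenna with channel vector $h$ and noise $z$ is then
\[
y=\sign(u^\T h+\sigma z),\qquad \sigma:=s/(1-s),
\]
read as $\sign(z)$ if $s=1$. We identify $x$ with
$(u,s)\in\Theta:=\mathcal S\times[0,1]$ and give $\Theta$ the measure $du\,ds$.
The value $s=0$ describes a noiseless observation. The box
\[
\mathcal B(x,\delta):=\{(\hat u,\hat s)\in\Theta:\ \|\hat u-u\|\le\delta,\ |\hat s-s|\le\delta\}
\]
has measure $\asymp\delta^M$ for $\delta\le1$. We also put
\[
\bar s:=\max\{s,1/n\},\qquad \bar x:=(u,\bar s),\qquad
\delta(\ell):=\tfrac14(n\ell)^{-1/2}.
\]

\subsection{Coherent communication}

If the receiver knows $H$, the capacity is $\Cc=\sup I(x;\sign(Hx+z),H)$, over
the laws of one admissible column~\cite{YC}. The divergence per antenna is
\[
\Dc(x\|\hat x):=\E_h\,D\big(p(\cdot\mid h,x)\,\|\,p(\cdot\mid h,\hat x)\big).
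\]

\subsection{Non-coherent communication}

If $H$ is unknown, the capacity is $C=\frac1T\sup I(X;Y)$, and $C\le\Cc$. Given
$X$, the rows of $Y$ are i.i.d.\ with a law $P_X$ on $\{\pm1\}^T$. Under $P_X$,
the arcsine law gives, for $j\ne k$,
\begin{equation}\label{eq:arcsine}
\E[y_jy_k]=\frac2\pi\arcsin\big(a(x_j)^\T a(x_k)\big),\qquad
a(x):=\frac{x}{\sqrt{1+\|x\|^2}}.
\end{equation}
We use two standard non-asymptotic bounds; see~\cite{HO,YB}.

\begin{lemma}\label{lem:tools}
Let $Y^n$ consist of $n$ i.i.d.\ samples from $P_\theta$, where $\theta$ is random.
\begin{enumerate}
\item[(a)] If $\theta'$ is an independent copy of $\theta$, then
$I(\theta;Y^n)\ge-\E_\theta\ln\E_{\theta'}\exp\big(-\frac n2\Hel^2(P_\theta,P_{\theta'})\big)$.
\item[(b)] Let $\pi$ be a measure of mass at most one on the index set of a
family of laws $Q_v$. Suppose that each $\theta$ admits a probability measure
$\pi_\theta$ with
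$D(\pi_\theta\|\pi)+n\E_{v\sim\pi_\theta}D(P_\theta\|Q_v)\le b(\theta)$.
Then $I(\theta;Y^n)\le\E\,b(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $I\ge\E\ln[f(\theta,Y^n)/\E_{\theta'}f(\theta',Y^n)]$ with $f$ the
square root of the likelihood, and apply Jensen's inequality in $Y^n$. For (b),
use $I\le\E D(P_\theta^{\otimes n}\|\int Q_v^{\otimes n}d\pi)$. By data
processing, revealing $v\sim\pi_\theta$ can only increase this divergence.
\end{proof}

\section{Coherent communication}\label{sec:coh}

The next lemma says how finely a column must be described when the channel is known.

\begin{lemma}\label{lem:coh}
If $x\in\Theta$ and $\hat x\in\mathcal B(\bar x,\delta(1/\bar s))$, then
$|\hat s-\bar s|\le\bar s/4$ and $\Dc(x\|\hat x)\lesssim1/n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coh}.
\end{proof}

\begin{theorem}\label{thm:coh}
For $M\ge3$, $n\ge1$ and $1\le\snr\le\infty$,
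\[
\Cc=\frac M2\ln n+\frac{M-2}{4}\ln\min\{\snr,n^2\}+O(1).
\]
\end{theorem}
\begin{proof}
Let $R=\min\{\sqrt{\snr},n\}$, so that $\bar s\ge1/(2R)$. Apply
Lemma~\ref{lem:tools}(b) with $\pi_x$ uniform on the box of Lemma~\ref{lem:coh}.
Its density is $\lesssim(n/\hat s)^{M/2}$. Take $\pi$ with density proportional
to $\hat s^{-M/2}\ind\{\hat s\ge3/(8R)\}$, whose normalizing integral is
$\lesssim R^{M/2-1}$. This gives the upper bound. The lower bound follows from
$\Cc\ge C$ by letting $T\to\infty$ in Proposition~\ref{prop:LB} below.
\end{proof}

\section{Non-coherent communication: Capacity to within a constant}\label{sec:nc}

Define
\[
d:=MT-\binom M2,\qquad r_*:=\min\{\sqrt{\snr},T,n\},\qquad
\bar C:=\frac{d}{2T}\ln n+\frac{M-2}{2}\ln r_*.
\]

\begin{theorem}\label{thm:main}
Under~\eqref{eq:range}, for every $n\ge1$, we have $C=\bar C+O(1)$.
\end{theorem}

This is~\eqref{eq:intro}. It follows from Propositions~\ref{prop:LB}
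and~\ref{prop:UB}.

\subsection{Lower bound}

\subsubsection{Input distribution}
Let $K$ be a large integer depending only on $M$, to be fixed in
Appendix~\ref{app:sep}. The block opens with $T_1:=\min\{T,KM\}$ symbols of low
power. We write $Y_{\le i}$ for the first $i$ columns of $Y$.

\begin{lemma}\label{lem:first}
There is a law for $(x_1,\dots,x_{T_1})$ under which $\|x_j\|\le1$ and
$\sum_{j\le T_1}x_jx_j^\T\succeq\frac18\lfloor T_1/M\rfloor I$ always hold, and
\[
I(x_{\le T_1};Y_{\le T_1})\ge\frac12\Big(MT_1-\binom M2\Big)\ln n-O(1).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:first}.
\end{proof}

The later symbols are independent of these and of each other. For $i>T_1$, let
$x_i=\rho_iu_i$, where $u_i$ is uniform on $\mathcal S$, $\rho_i$ is independent
and uniform on $[r_i/2,r_i]$, and
\[
r_i:=\min\{r_*,\,i/K\}.
\]
Thus the power grows quadratically along the block, up to the cap $r_*^2$.

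\subsubsection{Receiver}
The symbols are decoded in order, and each decoded symbol then serves as a pilot.
Fix $i>T_1$ and write $r=r_i$. For $x=\rho u$ and $x'=\rho'u'$ in the support of
$x_i$, put
\[
\Delta:=r\|u-u'\|+|\rho-\rho'|/r.
\]
Given $x_{<i}$, let $\Hel(x,x')$ be the Hellinger distance between the laws of
the first $i$ outputs of one antenna under $x_i=x$ and under $x_i=x'$.

\begin{lemma}\label{lem:sep}
We always have $\Hel^2(x,x')\gtrsim r^{-4}\Delta^2$. Moreover, there is a set
$\mathcal G$, determined by $x_{<i}$, with
$\PP(x_i\notin\mathcal G)\lesssim r^{-1/4}$ and
\[
\Hel^2(x,x')\gtrsim r^{-1}\min\{\Delta^2,\Delta\}\qquad\text{for all }x,x'\in\mathcal G.
\]
The probability is over both $x_{<i}$ and $x_i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

\subsubsection{Achievable rate}
For fixed $x$, and $x'$ distributed as $x_i$, we have
$\PP(\Delta\le t)\lesssim r^{1-M}t^M$. Since $r\le n$, it follows that
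\[
\E_{x'}e^{-c(n/r)\min\{\Delta^2,\Delta\}}\lesssim r^{1-M}(r/n)^{M/2},\qquad
\E_{x'}e^{-cnr^{-4}\Delta^2}\lesssim r^{1-M}(r^4/n)^{M/2}.
\]
The indicator $B=\ind\{x_i\in\mathcal G\}$ is a function of $x_{\le i}$, so
$I(x_i;Y_{\le i}\mid x_{<i})\ge I(x_i;Y_{\le i}\mid x_{<i},B)$. Conditioning on
$B$ multiplies the prior density by at most $1/\PP(B\mid x_{<i})$. In
Lemma~\ref{lem:tools}(a), this costs at most $\ln2$ on average. Use the first
estimate when $B=1$ and the second when $B=0$. Then
\[
I(x_i;Y_{\le i}\mid x_{<i})\ge\frac M2\ln n+\frac{M-2}{2}\ln r_i
-\frac{3M}{2}\PP(B=0)\ln r_i-O(1).
\]
By Lemma~\ref{lem:sep}, $\PP(B=0)\ln r_i=O(1)$. Since $r_*\le T$,
\[
T_1\ln r_*+\sum_{i>T_1}\ln\frac{r_*}{r_i}\le KM\ln T+\sum_{i\le T}\ln\frac{KT}{i}=O(T).
\]
The chain rule and Lemma~\ref{lem:first} now give the following.

\begin{proposition}[Capacity lower bound]\label{prop:LB}
Under~\eqref{eq:range}, $C\ge\bar C-O(1)$.
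\end{proposition}

\subsection{Upper bound}

The columns of $X$ define $T$ hyperplanes, and an antenna reports which cell of
their arrangement contains $h$. Typically, moving one hyperplane by $\lambda$
causes a divergence of order at most $T\lambda^2$, at any power. Degenerate
arrangements are more sensitive, and the transmitter is free to choose them. We
must show that they are too rare to help.

Let $\theta_{ij}$ be the sine of the angle between $u_i$ and $u_j$, and put
\[
V_i(X):=\frac1T\sum_{j\ne i}\frac{\ln(e/\theta_{ij})}{\theta_{ij}},\qquad
\nu:=\frac1{12M^2},\qquad \kappa:=\frac{M-2}{2}+\frac14.
\]
We call an object \emph{invariant} if it does not change when one orthogonal
matrix is applied to all the directions $u_j$.

\begin{lemma}\label{lem:div}
There are invariant functions $W_1,\dots,W_T$ on $\Theta^T$ with the following
properties.
\begin{enumerate}
\item[(a)] $W_i$ is a sum of nonnegative terms, each depending on $x_i$ and two
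other columns. Also $\int W_i\,du_i\lesssim1$, uniformly in all other variables.
\item[(b)] For almost every $\hat X\in\Theta^T$, every set $\mathcal I$ of
columns and all widths $\lambda_i>0$, there is an invariant law
$Q=Q(\hat X,\mathcal I,\lambda)$ on $\{\pm1\}^T$ such that
\[
D(P_X\|Q)\lesssim\sum_{j\notin\mathcal I}\Dc(x_j\|\hat x_j)
+T\sum_{i\in\mathcal I}\lambda_i^2\,\big(1+V_i+V_i^{1-\nu}W_i^\nu\big)(\hat X)
\]
whenever $\|u_i-\hat u_i\|\le\lambda_i$ and $|\sigma_i-\hat\sigma_i|\le\lambda_i$
for all $i\in\mathcal I$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendices~\ref{app:geo} and~\ref{app:div}.
\end{proof}

For radii $\delta=(\delta_j)$, let $\langle\cdot\rangle$ denote the average over
$\mathcal B(X,\delta):=\prod_j\mathcal B(x_j,\delta_j)$. Define the invariant
functions
\[
G_i(X,\delta):=(1+\langle V_i\rangle)(1+\langle W_i\rangle)^\nu,\qquad
\beta(X):=\min_{v\in\mathcal S}\max_j|v^\T u_j|.
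\]

\begin{lemma}\label{lem:moment}
Under~\eqref{eq:range}, uniformly in $s_1,\dots,s_T$ and $\delta$,
\[
\int\beta(X)^{-\binom M2}\prod_iG_i(X,\delta)^\kappa\,du_1\cdots du_T\le e^{O(T)}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

\begin{proposition}[Capacity upper bound]\label{prop:UB}
Under~\eqref{eq:range}, every admissible input law satisfies
\[
\frac1TI(X;Y)\le\bar C-\frac1{8T}\sum_{i=1}^T\E\Big|\ln\frac{q_i}{r_*}\Big|+O(1),
\qquad q_i:=\min\{1+\|x_i\|,\sqrt{nr_*}\}.
\]
If $\snr=\infty$, noiseless columns ($s_i=0$, $\|x_i\|=\infty$) are also allowed.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:tools}(b). Fix an admissible $X$, and let
$\bar X=(\bar x_1,\dots,\bar x_T)$.

\emph{Step 1: choice of resolutions.}
For $\ell\in\prod_i[1,1/\bar s_i]$, put $\delta_i=\delta(\ell_i)$. Since $V_i$
and $W_i$ are integrable, $G_i(\bar X,\delta)$ is continuous in $\ell$. Brouwer's
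fixed point theorem gives an $\ell$ with
\begin{equation}\label{eq:fixed}
\ell_i=\min\{1/\bar s_i,\ T\,G_i(\bar X,\delta)\}\qquad\text{for all }i.
\end{equation}
Let $\mathcal I=\{i:\ell_i<1/\bar s_i\}$. Let $\ell_i'$ be the largest power of
two not exceeding $\ell_i$, and put $\delta_i'=\delta(\ell_i')$.

Draw $\hat X$ uniformly from $\mathcal B(\bar X,\delta)$. Since $\ell_i\le n$, we
have $1/(4n)\le\delta_i\le1/(4\ell_i)$. Hence
\begin{equation}\label{eq:shat}
|\hat s_i-s_i|\le5\delta_i,\qquad \ell_i\hat s_i\le5/4.
\end{equation}
For $i\in\mathcal I$ we have $\ell_i\ge T$, so $s_i,\hat s_i\le1/2$ and
$|\sigma_i-\hat\sigma_i|\le20\delta_i$. Take $Q=Q(\hat X,\mathcal I,20\delta')$.
Lemmas~\ref{lem:coh} and~\ref{lem:div}, H\"older's inequality
and~\eqref{eq:fixed} give
\begin{equation}\label{eq:fit}
n\,\E D(P_X\|Q)\lesssim T+n\sum_{i\in\mathcal I}\delta_i^2\,T\,G_i(\bar X,\delta)\lesssim T.
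\end{equation}

\emph{Step 2: a random rotation.}
Apply an independent Haar orthogonal matrix to $\hat X$. This does not change
$Q$. Let $\pi_X$ be the resulting law of $(\ell',\mathcal I,\hat X)$. Its density
at $\hat X$ is the Haar measure of $\{O:O\hat X\in\mathcal B(\bar X,\delta)\}$,
divided by the measure of the box.

Any two matrices $O,O'$ in this set satisfy $\|(O-O')\hat u_j\|\le n^{-1/2}$ for
all $j$. The convex hull of the points $\pm\hat u_j$ contains the centered ball
of radius $\beta(\hat X)$. So $\|O-O'\|\le n^{-1/2}/\beta(\hat X)$. The
orthogonal group has dimension $\binom M2$, so the density is at most
\begin{equation}\label{eq:post}
e^{O(T)}\,n^{d/2}\,\beta(\hat X)^{-\binom M2}\prod_i\ell_i^{M/2}.
\end{equation}

\emph{Step 3: the reference measure.}
On triples with $\ell'\in\{1,2,4,\dots\}^T$, let $\pi$ have density
\[
e^{-c_1T}\beta(\hat X)^{-\binom M2}\prod_i
G_i(\hat X,2\delta')^\kappa\Big(\frac{\ell_i'}{\hat s_i}\Big)^{1/2}
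\ind\Big\{\hat s_i\le\frac2{\ell_i'}\Big\}\,e^{-\frac18|\ln(\ell_i'/r_*)|}.
\]
Integrate first over the directions, using Lemma~\ref{lem:moment}, and then over
the $\hat s_i$. Finally sum over $\ell'$ and $\mathcal I$. Each step contributes
a factor $e^{O(T)}$. So $\pi$ has mass at most one if $c_1$ is large enough.

\emph{Step 4: comparison.}
If $\hat X\in\mathcal B(\bar X,\delta)$, then $\mathcal B(\hat x_j,2\delta_j')$
contains $\mathcal B(\bar x_j,\delta_j)$ and has comparable measure. Each term of
$V_i$ and $W_i$ involves at most three columns. Therefore
\[
G_i(\hat X,2\delta')\gtrsim G_i(\bar X,\delta)\ge\max\{1,\ell_i/T\}.
\]
By invariance, this also holds after the rotation.

Put $L_i=|\ln(\ell_i/r_*)|$. Since $\ell_i\le2\min\{\sqrt{\snr},n\}$, the case
$\ell_i>2r_*$ occurs only if $r_*=T$. As $M/2-1\ge1/2$, in every case
\[
\ell_i^{M/2-1}\max\{1,\ell_i/T\}^{-\kappa}\lesssim r_*^{M/2-1}e^{-L_i/4}.
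\]
With~\eqref{eq:post}, this gives, $\pi_X$-almost surely,
\begin{equation}\label{eq:ratio}
\ln\frac{d\pi_X}{d\pi}\le T\bar C+O(T)
-\sum_i\Big(\frac{L_i}{8}+\frac12\ln\frac{5}{4\ell_i\hat s_i}\Big).
\end{equation}
Both terms of each summand are nonnegative, by~\eqref{eq:shat}. If $q_i\le r_*$,
then $\ell_i\le q_i$, so $L_i\ge|\ln(q_i/r_*)|$. If $q_i>r_*$, then
\[
\ell_i\hat s_i\le\frac{\ell_i}{q_i}+\frac54\sqrt{\frac{\ell_i}{n}}\le3e^{L_i}\frac{r_*}{q_i}.
\]
In both cases the $i$th summand is at least $\frac18|\ln(q_i/r_*)|-O(1)$. The
claim follows from~\eqref{eq:fit}, \eqref{eq:ratio} and Lemma~\ref{lem:tools}(b).
\end{proof}

\section{Non-coherent communication: High SNR regime}\label{sec:high}

We now assume~\eqref{eq:range}, $n>T$ and $\snr\ge T^2$, so that $r_*=T$.

\begin{corollary}[Optimal power]\label{cor:power}
Let $1<\lambda\le\sqrt{n/T}$. Every admissible input with
$\frac1TI(X;Y)\ge C-\varepsilon$ satisfies
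\[
\frac1T\sum_{i=1}^T\PP\big(1+\|x_i\|\notin[T/\lambda,\lambda T]\big)
\le\frac{8\varepsilon+O(1)}{\ln\lambda}.
\]
In particular, an input whose symbols all have power at least $\lambda^2T^2$
falls short of capacity by at least $\frac18\ln\lambda-O(1)$.
\end{corollary}
\begin{proof}
On the event shown, $|\ln(q_i/T)|\ge\ln\lambda$. Combine
Propositions~\ref{prop:LB} and~\ref{prop:UB}.
\end{proof}

\begin{corollary}[Benefit of noise]\label{cor:noise}
The non-coherent capacity $C_0$ of the noiseless channel $Y=\sign(HX)$, with
nonzero input columns, satisfies
\[
C_0\le C-\frac1{16}\ln\frac nT+O(1).
\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:UB} with all $s_i=0$, so that $q_i=\sqrt{nT}$. The
value of $\bar C$ is the same for all $\snr\ge T^2$, and
Proposition~\ref{prop:LB} concludes.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Coherent vs.\ non-coherent communication}

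Under~\eqref{eq:range}, Theorems~\ref{thm:coh} and~\ref{thm:main} give the cost
of not knowing the channel:
\[
\Cc-C=\frac{\nt(\nt-1)}{4T}\ln\nr
+\frac{\nt-2}{2}\ln\max\Big\{1,\frac{\min\{\sqrt{\snr},\nr\}}{T}\Big\}+O(1).
\]
The cost stays bounded exactly when $T$ is at least of order
$\ln\nr+\min\{\sqrt{\snr},\nr\}$. The second term has no analogue in the
unquantized pre-log. It also shows that the coherent capacity cannot serve as a
tight converse at high SNR when $\nr\gg T$.

\subsection{Open problems and extensions}

We have determined the capacity up to a constant, and have not tracked how that
constant depends on $\nt$. The exact shape of the transition near
$\snr\asymp T^2$ remains open. We do not expect the coefficients $1/8$ and $1/16$
to be sharp.

The condition $T\ge5\nt^3$ is needed in this form only in
Lemma~\ref{lem:moment}. The condition $\nt\ge3$ makes the angular singularities
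integrable. For $\nt=2$, the coherent SNR gain is doubly logarithmic~\cite{YC},
and a different estimate is needed. Complex fading and $\snr<1$ are not treated
here.

\appendix

We repeatedly use the following estimate, for $u\in\mathcal S$, $r>0$ and a
standard Gaussian vector $h$:
\begin{equation}\label{eq:slab}
\E\,e^{-r|u^\T h|+O(\|h\|)}\lesssim1/r.
\end{equation}
It follows by integrating along $u$, since $\phi(t)e^{O(|t|)}$ is bounded.

\subsection{Proof of Lemma~\ref{lem:coh}}\label{app:coh}

The radius is $\delta=\frac14\sqrt{\bar s/n}\le\bar s/4$, which is the first
claim. Put $g=u^\T h$.

Suppose $s\ge1/n$, and let $t=x^\T h$ and $t'=\hat x^\T h$. As a function of
$t'$, the binary divergence $D(\Phi(t)\|\Phi(t'))$ vanishes with its derivative
at $t$. Its second derivative is $\Phi(t)\psi''(t')+\Phi(-t)\psi''(-t')$. So it
is $\lesssim(t-t')^2e^{-m}$, where $m$ is the distance from $0$ to the segment
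between $t$ and $t'$. We have
\[
|t-t'|\lesssim\frac\delta s\Big(\frac{|g|}{s}+\|h\|\Big),\qquad
m\ge\min\{\|x\|,\|\hat x\|\}\,(|g|-\delta\|h\|)\ge\frac{4|g|}{5s}-2\|h\|.
\]
By~\eqref{eq:slab}, $\Dc(x\|\hat x)\lesssim(\delta/s)^2s\lesssim1/n$.

Suppose $s<1/n$. Then $\sigma\le2/n$, $\delta=1/(4n)$ and $\|\hat x\|\asymp n$.
The output $y=\sign(g+\sigma z)$ satisfies $yg\ge|g|-2\sigma|z|$. Hence
$y\hat x^\T h\ge cn|g|-O(|z|+\|h\|)$. The divergence is at most the
cross-entropy $\E\,\psi(y\hat x^\T h)$, which is $\lesssim1/n$
by~\eqref{eq:slab}. \qed

\subsection{Proof of Lemma~\ref{lem:first}}\label{app:first}

The $M\times T_1$ matrices $A$ with zeros below the diagonal form a space of
dimension $d_1=MT_1-\binom M2$. Map $A$ to the off-diagonal entries of $A^\T A$.
By~\cite[Theorem~2 and its proof]{DSS}, the Jacobian of this map has rank
$\min\{d_1,\binom{T_1}2\}$ almost everywhere. This rank is $d_1$, because
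$\binom{T_1}2-d_1=\binom{T_1-M}2-M\ge0$ for $T_1\ge2M$ and $M\ge3$.

Hence the map is bi-Lipschitz on some small ball, which we can take arbitrarily
close to the first $T_1$ columns of $\frac12[I\ I\ \cdots]$. Draw $A$ uniformly
from this ball, and define $x_j$ by letting $a(x_j)$ be its $j$th column. Since
$x_jx_j^\T\succeq a(x_j)a(x_j)^\T$, both deterministic claims hold.
By~\eqref{eq:arcsine}, the output laws of $A$ and $A'$ are at total variation
distance $\gtrsim\|A-A'\|$. Lemma~\ref{lem:tools}(a) gives the information
$\frac{d_1}2\ln n-O(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Here $T_1=KM$. Apply~\eqref{eq:arcsine} to the pairs $(j,i)$ with $j\le T_1$. By
Lemma~\ref{lem:first},
\[
\Hel(x,x')\gtrsim\|a(x)-a(x')\|\gtrsim\|u-u'\|+|\rho-\rho'|/r^3\ge\Delta/r^2.
\]
This is the first claim. For the second, we may take $\mathcal G=\emptyset$ if
$r$ is below a constant $r_0=r_0(K,M)$. So assume $r\ge r_0$. In the rest of this
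proof, implied constants do not depend on $K$.

\emph{Step 1: curvature of the posterior of $h$.}
Let $L=\lfloor\frac12\log_2r\rfloor$. For $0\le l<L$, let
$\mathcal J_l=\{j:Kr2^{-l-1}\le j<Kr2^{-l}\}$, and let $\mathcal J$ be the union
of these groups. Every $j\in\mathcal J$ satisfies $T_1<K\sqrt r\le j<i$ and
$r_j=j/K$.

Given $x_{<i}$ and the outputs $y_{<i}$ of one antenna, the negative
log-posterior of $h$ has Hessian $I+\sum_{j<i}\psi''(y_jx_j^\T h)x_jx_j^\T$. On
the shell $\Omega=\{1\le\|h\|\le4\}$, Lemma~\ref{lem:first} shows that this is
$\succeq cF(h)$, where
\[
F(h):=KI+\sum_{j\in\mathcal J}\ind\{|x_j^\T h|\le1\}\,x_jx_j^\T.
\]
Let $N_h$ be the symmetric matrix with eigenvalue $1$ along $h$ and $r^2$ on
$h^\perp$. Let $\Lambda(h)\le r^2$ be the least number with
$N_h\preceq\Lambda(h)F(h)$. We claim that for fixed $h\in\Omega$,
\begin{equation}\label{eq:Lambda}
\E\,\Lambda(h)^2\lesssim K^{-2},
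\end{equation}
and that this remains true if one index is removed from $\mathcal J$.

For $j\in\mathcal J_l$, obtain $\tilde x_j$ from $x_j$ by dividing its component
in $h^\perp$ by $r2^{-l}$. The matrix
$\ind\{|x_j^\T h|\le1\}\tilde x_j\tilde x_j^\T$ has norm at most $2$. By
symmetry, its mean is diagonal in a basis containing $h/\|h\|$, and the diagonal
entries are $\gtrsim2^l/r$. So the sum over the group has mean $\succeq cKI$.

The matrix Chernoff bound~\cite{Tropp} says that a sum of independent positive
semidefinite $M\times M$ matrices of norm at most $2$, with mean $\succeq mI$, is
$\succeq\frac m2I$ except with probability $Me^{-m/16}$. For large $K$, each group
therefore fails with probability at most $2^{-10}$, independently of the others.
If group $l$ succeeds, then $\Lambda(h)\lesssim4^l/K$. Thus
\[
\E\,\Lambda(h)^2\lesssim K^{-2}\sum_{l<L}16^l2^{-10l}+r^42^{-10L}\lesssim K^{-2}+r^{-1},
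\]
which proves~\eqref{eq:Lambda} for $r_0\ge K^2$.

\emph{Step 2: the set $\mathcal G$.}
The measure $\mu_x(dh)=r\,\ind_\Omega(h)\,e^{-|x^\T h|}dh$ has bounded mass. Put
\[
S(x):=\int\Lambda\,d\mu_x,\qquad\mathcal G:=\{x:S(x)\le K^{-1/2}\}.
\]
Fix $x$. By~\eqref{eq:Lambda}, $\E S(x)\lesssim1/K$. Let $S_j$ and $\Lambda_j$ be
computed without the index $j$. With $E_j=\{h:|x_j^\T h|\le1\}$, we have
$0\le S_j-S\le\int_{E_j}\Lambda_j\,d\mu_x$. Since $\Lambda_j$ is independent of
$x_j$, the Cauchy--Schwarz inequality and~\eqref{eq:Lambda} give
$\E(S_j-S)^2\lesssim\E\,\mu_x(E_j)^2$.

Let $\theta$ be the sine of the angle between $x$ and $x_j$. Then
$\mu_x(E_j)\lesssim\min\{1,1/(r_j\theta)\}$, and $\E\,\theta^{-3/2}<\infty$
because $M\ge3$. The Efron--Stein inequality gives
\[
\mathrm{Var}\,S(x)\le\sum_{j\in\mathcal J}\E(S_j-S)^2
\lesssim\sum_{j\ge K\sqrt r}(K/j)^{3/2}\lesssim Kr^{-1/4}.
\]
By Chebyshev's inequality, $\PP(x\notin\mathcal G)\lesssim K^2r^{-1/4}$ for large $K$.

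\emph{Step 3: separation with a known channel.}
Put $t=x^\T h$, $t'=x'^\T h$, $f(h)=\Phi(t)-\Phi(t')$ and
$m=\min\{\Delta^2,\Delta\}/r$. We show that
\begin{align}
\E f^2&\lesssim m\lesssim\E\big[f^2\ind\{2\le\|h\|\le3\}\big],\label{eq:size}\\
\nabla f^\T N_h^{-1}\nabla f&\lesssim\min\{\Delta^2,1\}\,(e^{-|t|}+e^{-|t'|})
\quad\text{on }\Omega.\label{eq:grad}
\end{align}
On $\Omega$ we have $(v^\T N_h^{-1}v)^{1/2}\le|v^\T h|+\|v\|/r$ for every $v$.

If $\Delta\ge1$, then~\eqref{eq:grad} follows from $\nabla f=\phi(t)x-\phi(t')x'$.
Also, replacing $\Phi$ by the unit step and using~\eqref{eq:slab} gives
$\E f^2\lesssim\|u-u'\|+1/r\lesssim m$.

If $\Delta\le1$, write $t'=(\rho'/\rho)t+\rho'(u'-u)^\T h$. Then
$|t-t'|\le\Delta(2|t|+\|h\|)$, and the segment between $t$ and $t'$ is at distance
at least $|t|/2-\|h\|$ from $0$. The mean value theorem and~\eqref{eq:slab} give
$\E f^2\lesssim m$. The same two bounds give~\eqref{eq:grad}, using
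$\nabla f=(\phi(t)-\phi(t'))x+\phi(t')(x-x')$ and $\|x-x'\|\le r\Delta$.

It remains to prove the right inequality in~\eqref{eq:size}. Let $\Delta_0$ be a
large constant, and suppose $\Delta\ge\Delta_0$. On
$\{u^\T h\ge1/r,\ u'^\T h\le0\}$ we have $f\ge\Phi(\frac12)-\frac12$. Within
$2\le\|h\|\le3$, this set has probability at least
$c\|u-u'\|-O(1/r)\gtrsim m$.

Suppose $\Delta\le\Delta_0$. Write $u'=u\cos\vartheta+v\sin\vartheta$ with a unit
vector $v\perp u$. The angle $\vartheta$ is small since $r\ge r_0$. We have
$t-t'=b_1t-b_2v^\T h$, where
\[
b_1=1-(\rho'/\rho)\cos\vartheta,\qquad b_2=\rho'\sin\vartheta,\qquad
b_1^2+b_2^2\asymp\Delta^2.
\]
On $\{|t|\le1,\ 2\le\|h\|\le3\}$, both $t$ and $t'$ are bounded, so
$|f|\gtrsim|t-t'|$. Integrate the square over this set. The cross term vanishes
by symmetry, and the result is $\gtrsim(b_1^2+b_2^2)/r\gtrsim m$.

\emph{Step 4: separation with an unknown channel.}
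Fix $x_{<i}$ and distinct $x,x'\in\mathcal G$. Let $\Pi$ be the conditional
expectation given $y_{<i}$. The law of $y_{<i}$ does not depend on $x_i$, so
$\Hel^2(x,x')\ge\|\Pi f\|_2^2$.

Let $g=\chi(\|h\|)f$, where $\chi$ is $1$-Lipschitz with values in $[0,1]$,
equals $1$ on $[2,3]$, and vanishes outside $[1,4]$. The Brascamp--Lieb
inequality~\cite{BL} states that
$\mathrm{Var}\,g\le\E[\nabla g^\T(\nabla^2U)^{-1}\nabla g]$ under a density
$e^{-U}$ with $\nabla^2U\succ0$. Apply it to the posterior and average over
$y_{<i}$. Use $F\succeq KI$ for the term $f\nabla\chi$, and~\eqref{eq:grad} for
the term $\chi\nabla f$. This gives
\[
\|g-\Pi g\|_2^2\lesssim\frac{\E f^2}{K}
+\frac{\min\{\Delta^2,1\}}{r}\big(S(x)+S(x')\big)\lesssim K^{-1/2}m.
\]
Since $\|g\|_2\le\|f\|_2$, we obtain from~\eqref{eq:size} that
\[
\|\Pi f\|_2\|f\|_2\ge\E[f\,\Pi g]\ge\E[fg]-\|f\|_2\|g-\Pi g\|_2
\ge\big(c-O(K^{-1/4})\big)m.
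\]
Fix $K$ large enough, and then $r_0$. Since $\|f\|_2^2\lesssim m$, we conclude
that $\|\Pi f\|_2^2\gtrsim m$. \qed

\subsection{An inequality for hyperplane arrangements}\label{app:geo}

Let $\mu$ be the probability measure on the unit ball of $\mathbb R^M$ with
density proportional to $1-\|\omega\|^2$. Consider $T$ affine functions
$w_j(\omega)=u_j^\T\omega+b_j$, with $u_j\in\mathcal S$ and all $\theta_{ij}>0$.
Given widths $\epsilon_j\ge0$, let $N(\omega)=\#\{j:|w_j(\omega)|<\epsilon_j\}$.

For $y\in\{\pm1\}^T$, define the convex sets
$\cell_y^-\subseteq\cell_y\subseteq\cell_y^+$ in the ball. They consist of the
points with $y_jw_j\ge\epsilon_j$, with $y_jw_j\ge0$, and with
$y_jw_j\ge-\epsilon_j$ for all $j$, respectively. Put
$\mathcal U_y=\cell_y^+\cap\{N\le1\}\supseteq\cell_y^-$.

For $0<a<1/T$, write $\alpha=(aT)^{1/4}$, and define
\begin{align*}
\Psi_i(a)&:=\sum_{\substack{j<k\\ j,k\ne i}}
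\mu\big\{\omega:\ |w_i(\omega)|\le a,\ \|\omega\|\ge\alpha,\
\mathrm{dist}(\omega,\{w_j=w_k=0\})\le2a/\alpha\big\},\\
W_i^\circ&:=\int_0^{1/T}\frac{\Psi_i(a)}{Ta^2\alpha^{1/2}}\,\frac{da}{a}.
\end{align*}

\begin{lemma}\label{lem:geo}
We have $\int W_i^\circ\,du_i\lesssim1$, uniformly in the other directions and in
all the offsets. Moreover, with $0/0=0$,
\[
\int N(N-1)\,d\mu+\sum_y\frac{\mu(\mathcal U_y\setminus\cell_y^-)^2}{\mu(\mathcal U_y)}
\lesssim T\sum_i\epsilon_i^2\big(1+V_i+V_i^{1-\nu}(W_i^\circ)^\nu\big).
\]
\end{lemma}
\begin{proof}
Since $M\ge3$, a coordinate of a uniform point of $\mathcal S$ has bounded
density. So for $\|\omega\|\ge\alpha$, the $u_i$-probability that
$|w_i(\omega)|\le a$ is $\lesssim a/\alpha$. A tube of radius $2a/\alpha$ around a
flat of codimension two has measure $\lesssim a^2/\alpha^2$. Hence
\[
\int\Psi_i(a)\,du_i\lesssim T^2a^3/\alpha^3=Ta^2\alpha,
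\]
which proves the first claim.

For the second claim, put $\mathcal E=T\sum_i\epsilon_i^2(1+V_i)$. Two slabs satisfy
\begin{equation}\label{eq:two}
\mu\{|w_i|\le a,\ |w_j|\le a'\}\lesssim aa'/\theta_{ij}.
\end{equation}
Since $2\epsilon_i\epsilon_j\le\epsilon_i^2+\epsilon_j^2$, this gives
$\int N(N-1)\,d\mu\lesssim\mathcal E$.

\emph{Step 1: comparing $\mathcal U_y$ with $\cell_y$.}
Ignore null sets. A point of $\mathcal U_y\setminus\cell_y$ violates exactly one
constraint $i$, and lies in such a set for only one $y$. Call it exceptional if
$|w_j|\le\epsilon_i$ for some $j\ne i$, or if $1-\|\omega\|\le2\epsilon_i$.
By~\eqref{eq:two}, and since the density vanishes linearly at the boundary, the
exceptional points have total mass $\lesssim\mathcal E$.

Translate each remaining point by $\epsilon_iy_iu_i$. It lands in
$\cell_y\cap\{|w_i|<\epsilon_i\}$, and the density falls by a factor of at most
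$4$. So these points have mass at most $4\int_{\cell_y}N\,d\mu$. Since
$N\le1+N(N-1)$, there are numbers $e_y\ge0$ with
\begin{equation}\label{eq:U}
\mu(\mathcal U_y)\le5\mu(\cell_y)+e_y,\qquad\sum_ye_y\lesssim\mathcal E.
\end{equation}

\emph{Step 2: shrinking a cell.}
Suppose $\mu(\cell_y)>0$. Let $\eta_i=\max_{\cell_y}|w_i|$ be the height of the
cell above hyperplane $i$. At the centroid of a convex body in $\mathbb R^M$, a
nonnegative affine function is at least $1/(M+1)$ times its
maximum~\cite{Schneider}. So the centroid $\omega_y$ of $\cell_y$ satisfies
$y_iw_i(\omega_y)\ge\eta_i/(M+1)$ for all $i$.

Put $\tau=2(M+1)\max_i\epsilon_i/\eta_i$. If $\tau\le1$, the map
$\omega\mapsto(1-\tau)\omega+\tau\omega_y$ sends $\cell_y^+$ into $\cell_y^-$.
The density of $\mu$ is concave on the ball, so
$\mu(\cell_y^-)\ge(1-\tau)^{M+1}\mu(\cell_y^+)$. In all cases,
\[
\mu(\mathcal U_y\setminus\cell_y^-)\le\min\{1,(M+1)\tau\}\,\mu(\mathcal U_y).
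\]
Regard $\eta_i$ as a function of $\omega$, through the cell that contains it.
With~\eqref{eq:U}, we get
\begin{equation}\label{eq:height}
\sum_y\frac{\mu(\mathcal U_y\setminus\cell_y^-)^2}{\mu(\mathcal U_y)}
\lesssim\mathcal E+\sum_i\epsilon_i^2\int\eta_i^{-2}d\mu.
\end{equation}

\emph{Step 3: cells of small height.}
We have $\int\eta_i^{-2}d\mu=2\int_0^\infty a^{-3}\mu\{\eta_i\le a\}\,da$. Since
$\eta_i\ge|w_i|$, the range $a\ge1/T$ contributes $O(T)$. Now let $a<1/T$, and
split the points with $\eta_i(\omega)\le a$ into three classes.

The first class has $1-\|\omega\|\le2a/\alpha$. On each centered sphere of radius
at most $1$, the slab $|w_i|\le a$ has area $\lesssim a$, because $M\ge3$. So
this class has measure $\lesssim a^3/\alpha^2$ and contributes $O(1)$.

From any other point, move away from hyperplane $i$ along its normal. Within
distance $a$ we reach the boundary of the cell, on some hyperplane $j\ne i$. Thus
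\begin{equation}\label{eq:pair}
|w_i(\omega)|\le a\quad\text{and}\quad|w_j(\omega)|\le a.
\end{equation}
The second class has $\theta_{ij}<\alpha$ or $\|\omega\|<\alpha$. Inside the ball
of radius $\alpha$, the set~\eqref{eq:pair} has measure
$\lesssim a^2\alpha^{M-2}/\theta_{ij}$. So this class has measure
\[
\lesssim a^2\sum_{j\ne i}\theta_{ij}^{-1}\big(\ind\{\theta_{ij}<\alpha\}+\alpha\big).
\]
Since $\int_0^{1/T}(\ind\{\theta<\alpha\}+\alpha)\,da/a=4\ln(e/\theta)$, it
contributes $O(TV_i)$.

For the third class, continue inside hyperplane $j$, in the direction of steepest
ascent of $|w_i|$. The slope is $\theta_{ij}\ge\alpha$. Within a further distance
$a/\alpha$, we must leave the cell through a hyperplane $k\notin\{i,j\}$. So
$\omega$ is within $2a/\alpha$ of $\{w_j=w_k=0\}$, and this class has measure at
most $\Psi_i(a)$. By~\eqref{eq:two} and~\eqref{eq:pair}, its measure is also
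$\lesssim Ta^2V_i$. Its contribution is therefore
\[
\lesssim TV_i^{1-\nu}\int_0^{1/T}
\Big(\frac{\Psi_i(a)}{Ta^2\alpha^{1/2}}\Big)^\nu\alpha^{\nu/2}\,\frac{da}a
\lesssim TV_i^{1-\nu}(W_i^\circ)^\nu,
\]
by H\"older's inequality. Substituting in~\eqref{eq:height} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:div}}\label{app:div}

View $h$ as the first $M$ coordinates of a standard Gaussian vector in
$\mathbb R^{M+4}$, and let $\varrho$ be the norm of that vector. Then
$\omega=h/\varrho$ has law $\mu$ and is independent of $\varrho$. Given $\varrho$
and the noise $z\in\mathbb R^T$, set
\[
w_j(\omega)=\hat u_j^\T\omega+\hat\sigma_jz_j/\varrho,\qquad
\xi_j=1+|z_j|/\varrho,\qquad \epsilon_j=\lambda_j\xi_j\ind\{j\in\mathcal I\}.
\]
Note that $\E\xi_j^2\lesssim1$. Define
$W_i(\hat X):=\E_{\varrho,z}[\xi_i^2W_i^\circ]$. It is invariant and does not
depend on $\mathcal I$ or $\lambda$. Property (a) follows from Lemma~\ref{lem:geo}.

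To define $Q$, draw $(\omega,\varrho,z)$. Output an independent fair sign for
each $j$ with $|w_j|<\epsilon_j$, and output $\sign(w_j)$ otherwise. This law is
invariant. For $i\in\mathcal I$, the affine function of the true column $x_i$
differs from $w_i$ by at most $\epsilon_i$ on the ball. So the true output also
equals $\sign(w_i)$ outside the slab $|w_i|\le\epsilon_i$.

Let $P=P_X$, and let $P'$ be the output law after replacing $x_j$ by $\hat x_j$
for all $j\notin\mathcal I$. Split each of $P,P',Q$ into two measures, with
subscript $0$ for the event $N\le1$ and subscript $1$ for $N\ge2$. Measures with
the same subscript have the same mass. We extend the formulas for $D$ and
$\chi^2$ to such pairs. By the log-sum inequality,
\[
D(P\|Q)\le D(P_0\|Q_0)+D(P_1\|Q_1).
\]

Put $D_*=\sum_{j\notin\mathcal I}\Dc(x_j\|\hat x_j)$. Condition on $h$, $\varrho$
and $(z_i)_{i\in\mathcal I}$. These determine $N$ and the true outputs in
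$\mathcal I$, to which $Q$ gives probability $2^{-N}$. The other outputs are
conditionally independent. By convexity,
\[
D(P_1\|Q_1)\le\E[N(N-1)]+D_*,\qquad D(P_0\|P_0')\le D_*.
\]
Next, apply $\ln t\le t-1$ with $t=P_0'^2/(P_0Q_0)$, multiply by $P_0$ and sum.
This gives
\[
D(P_0\|Q_0)\le2D(P_0\|P_0')+\chi^2(P_0'\|Q_0).
\]
Finally, condition on $(\varrho,z)$. Then $P_0'(y)$ lies between $\mu(\cell_y^-)$
and $\mu(\mathcal U_y)$, and $Q_0(y)$ is the midpoint of these two numbers. By
convexity,
\[
\chi^2(P_0'\|Q_0)\le\frac12\,\E_{\varrho,z}\sum_y
\frac{\mu(\mathcal U_y\setminus\cell_y^-)^2}{\mu(\mathcal U_y)}.
\]
Property (b) now follows from Lemma~\ref{lem:geo}, since
$\E[\xi_i^2(W_i^\circ)^\nu]\lesssim W_i^\nu$ by H\"older's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

We begin with a decoupling inequality. Its proof uses a random order, as in the
entropy proof of Bregman's theorem~\cite{Rad}. Suppose that $F_i$ is a sum of
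nonnegative terms, each depending on $u_i$ and $k$ other directions. Suppose also
that $\int F_i\,du_i\le b$ for all values of the other directions. Then
\begin{equation}\label{eq:decouple}
\int\prod_i(1+F_i)^{1/(k+1)}\,du_1\cdots du_T\le(1+b)^T.
\end{equation}
To see this, order the indices uniformly at random. Let $F_i^<\le F_i$ collect
the terms whose $k$ other indices all precede $i$. Its mean over the order is
$F_i/(k+1)$. By concavity, $\ln(1+F_i^<)\ge(F_i^</F_i)\ln(1+F_i)$ whenever
$F_i>0$. Jensen's inequality then gives
\[
\prod_i(1+F_i)^{1/(k+1)}\le\exp\Big(\E_{\rm order}\sum_i\ln(1+F_i^<)\Big)
\le\E_{\rm order}\prod_i(1+F_i^<).
\]
For each order, integrate the directions from last to first. Each integration
contributes at most $1+b$, which proves~\eqref{eq:decouple}.

Put $p=M-5/4$ and $\gamma(\theta)=\ln(e/\theta)/\theta$. Since $p>1$,
\[
(1+\langle V_i\rangle)^p\lesssim1+\frac1T\sum_{j\ne i}\langle\gamma(\theta_{ij})^p\rangle.
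\]
Since $p<M-1$, we have $\int\gamma(\theta_{ij})^p\,du_i\lesssim1$. Averaging over
boxes preserves such bounds, because a uniform point in a cap with a uniform
center is uniform. Apply~\eqref{eq:decouple} with $k=1$ and with $k=2$, using
Lemma~\ref{lem:div}(a) for the latter. This gives
\[
\int\prod_i(1+\langle V_i\rangle)^{p/2}\le e^{O(T)},\qquad
\int\prod_i(1+\langle W_i\rangle)^{1/3}\le e^{O(T)}.
\]
For $t\le1$, take a $t$-net of $\mathcal S$ with at most $(3/t)^M$ points. If
$\beta\le t$, some point $v$ of the net has $|v^\T u_j|\le2t$ for all $j$. So
$\PP(\beta\le t)\le e^{O(T)}t^{T-M}$. Since $T>4M^3+M$, it follows that
$\int\beta^{-4M^3}\le e^{O(T)}$.

H\"older's inequality combines the three estimates, because
\[
\frac{2\kappa}{p}+3\nu\kappa+\frac{\binom M2}{4M^3}
\le1-\frac1{4M-5}+\frac1{8M}+\frac1{8M}<1.
\]
\qed

\end{document}
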